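\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ul}{\underline}

\begin{document}

\title{Two Simultaneous First-Price Auctions for Complements:\\
Monotone Equilibrium with Continuous Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two complementary objects are sold in separate, simultaneous first-price auctions to any number of symmetric bidders with independent private values. Bids range over a continuum. We prove that a symmetric monotone pure-strategy equilibrium exists under every tie-breaking rule, provided that the distribution of valuations has compact support, is atomless in an order sense, and meets a condition at the bottom of its support, for which a least type suffices. This covers the model of Shin (2013) with strictly increasing stand-alone values, where existence was known for finite bid sets. Two examples with uniform tie-breaking mark the limits of the result. With two asymmetric bidders there may be no equilibrium, and with three objects there may be no symmetric equilibrium.
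\end{abstract}

\section{Introduction}

We consider buyers who compete for two complementary objects, each sold by its own first-price auction. A buyer privately knows his value for each object and the synergy between them, and he may bid any nonnegative amounts. We show that symmetric buyers with independent types have a monotone pure-strategy equilibrium in which ties have probability zero. Apart from boundedness, the type distribution needs only to be atomless in an order sense and to satisfy a condition on its lowest types. The number of buyers is arbitrary, and a buyer's two values and his synergy may be correlated with one another.

\citet{shin} proves that a monotone equilibrium exists with two bidders, two objects and a finite set of bids, and proposes the continuum of bids as a problem for further work. The closest later result is due to \citet{gkss}. They extend the finite-bid theorem to any number of bidders and objects with supermodular valuations. For continuous bids they obtain an equilibrium when a \emph{single} global bidder faces local bidders who each bid for one object. Their limiting argument fails when there are several global bidders, as there are in Shin's model. For that case they use the endogenous tie-breaking of \citet{jssz}, which lets the allocation at a tie depend on reported types.

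Theorem~\ref{main} gives existence in the ordinary auction with any number of symmetric global bidders and two objects. In particular, it solves Shin's problem when stand-alone values are strictly increasing in the signals. Theorem~\ref{sharp} shows that there is no such result for general atomless distributions of supermodular valuations: it gives a two-object auction with two asymmetric bidders that has no equilibrium, even in mixed strategies. It also gives a symmetric three-object auction that has no symmetric equilibrium.

Other related work treats different environments. \citet{kr} study simultaneous second-price auctions with one-dimensional types. \citet{hkmn} obtain mixed equilibria of simultaneous first-price auctions under complete information, for a suitably chosen tie-breaking rule. The methods of \citet{athey}, \citet{mcadams} and \citet{reny} give monotone equilibria for finite bid sets, but ties must then be ruled out in the limit. For private-value auctions of identical units, \citet{js} show that tie-breaking is immaterial. Complements are different, because a bidder may want to win a tie on one object exactly when he wins the other. Both raising and lowering a tied bid can then hurt him.

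Our proof does not pass through a finite set of bids. Each bidder chooses a \emph{rank} in each auction, and the prices of ranks adjust until the chosen ranks are uniformly distributed. On a grid of ranks we let bidders lose ties on the first object and win ties on the second. This makes expected payments convex in the probability of winning, and convexity excludes ties everywhere except at the lowest bids. Those are handled by a separate construction. The conversion of ranks into bids is in the spirit of \citet{szentes}. The order on types is that of \citet{gkss}, and the monotonicity argument is the standard one of \citet{topkis}.

Section 2 describes the auction and states the results. Sections 3 and 4 prove the two theorems, and Section 5 concludes.

\section{Simultaneous first-price auctions with continuous bids}

\subsection{Environment}

\begin{description}
\item[Bidders] There are $N\ge2$ risk-neutral bidders. Write $n=N-1$.

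\item[Objects] There are two objects, $k\in\{1,2\}$. The object other than $k$ is called $l$.

\item[Types] A type is $v=(a_1,a_2,\lambda)\in\R_+^3$. Object $k$ alone is worth $a_k$, and the pair is worth $t=a_1+a_2+\lambda$. The marginal value of $k$ is thus $a_k$ without the other object and $h_k=a_k+\lambda$ with it. Types are drawn independently from a common distribution $\nu$ with compact support $T$.

\item[Bids] Each bidder submits $(b_1,b_2)\in\R_+^2$. Each object goes to one of its highest bidders, who pays his bid. \emph{Uniform tie-breaking} selects the winner with equal probabilities, independently across objects.

\item[Utility] A bidder receives the value of the set he wins, less his payments. Winning nothing gives zero.
\end{description}

Write $v\le v'$ if $a_k\le a_k'$ and $h_k\le h_k'$ for both $k$, and $v\ll v'$ if all four inequalities are strict. Let $\ul a_k,\ul h_k,\ul t$ denote minima over $T$, and let $\bar t=\max_T t$. We use two assumptions.

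\begin{description}
\item[(B1)] Every Borel set of positive probability contains two types with $v\ll v'$.
\item[(B2)] Either $\ul a_k=\ul h_k$ for both $k$, or $\ul h_1+\ul h_2>\ul t$.
\end{description}

Assumption (B1) plays the role of the atomlessness conditions in \citet{reny}. It holds whenever $\nu$ has a density, since a set of positive volume meets some line of direction $(1,1,0)$ twice. It implies that $a_1$, $a_2$ and $t=a_1+h_2$ have atomless distributions.

Assumption (B2) holds whenever $T$ has a least element $v^0$, for example the zero valuation. Indeed, all the minima are then attained at $v^0$. The first alternative holds if $\lambda(v^0)=0$, and the second if $\lambda(v^0)>0$.

\subsection{Monotone pure-strategy equilibrium}

A pure strategy is a Borel map $\beta:\R_+^3\to\R_+^2$. It is \emph{monotone} if $v\le v'$ implies $\beta(v)\le\beta(v')$ coordinatewise. It is a \emph{symmetric equilibrium} if, for every type $v$, the bid $\beta(v)$ maximizes expected utility over $\R_+^2$ when all opponents use $\beta$.

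\begin{theorem}\label{main}
Let $N\ge2$ symmetric bidders compete for two objects, and let $\nu$ satisfy (B1) and (B2). There is a monotone pure strategy that is a symmetric equilibrium under every tie-breaking rule. Its bids lie in $[0,\bar t\,]$, and its bid distribution on each object is atomless.
\end{theorem}

In \citet{shin}, a bidder observes $x\in[0,1]^2$, values the objects separately at $u(x_1,0)$ and $u(0,x_2)$, and values the pair at $u(x)$. Here $u$ is Borel, $u(0,0)=0$, and the synergy $\lambda(x)=u(x)-u(x_1,0)-u(0,x_2)$ is nonnegative and nondecreasing. Shin assumes that $u$ is increasing; we require this strictly on the two axes. Continuity is not required, so his example $u(x)=x_1+x_2+\alpha\mathbf 1\{x_1,x_2>0\}$ is included.

\begin{corollary}
In this model, let $u(\cdot,0)$ and $u(0,\cdot)$ be strictly increasing. Let $N\ge2$ bidders draw $x$ independently from a common density on $[0,1]^2$ whose support contains $(0,0)$. With continuous bids and any tie-breaking rule, there is a symmetric pure equilibrium that is nondecreasing in $x$ and has bids in $[0,u(1,1)]$.
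\end{corollary}

\begin{proof}
The map $v(x)=(u(x_1,0),u(0,x_2),\lambda(x))$ is bounded and coordinatewise nondecreasing, and $v(x)\ll v(x')$ when $x'$ exceeds $x$ in both coordinates. A planar set of positive area meets some line of slope one twice, so (B1) holds. Let $v^0=\lim_{\varepsilon\downarrow0}v(\varepsilon,\varepsilon)$. Almost surely $v(x)\ge v^0$. On the event $x\in(0,\varepsilon]^2$, which has positive probability, $v(x)$ lies coordinatewise between $v^0$ and $v(\varepsilon,\varepsilon)$. So $v^0$ is the least element of $T$, and (B2) holds. Use the strategy $x\mapsto\beta(v(x))$.
\end{proof}

In the next theorem an equilibrium may be mixed, and only almost every type has to bid optimally. With three objects, types are again ordered by comparing all marginal values.

\begin{theorem}\label{sharp}
Consider two bidders with independent types, continuous bids and uniform tie-breaking.
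\begin{enumerate}
\item[(i)] With two objects, there are type distributions $\nu_1\ne\nu_2$ for which no equilibrium exists. Each has compact support, satisfies (B1) and has a least type.
\item[(ii)] With three objects, there is a common distribution of monotone supermodular valuations for which no symmetric equilibrium exists. It has compact support, satisfies (B1) and has a least type.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{main}}

A bidder has rank $s_k$ on object $k$ if his bid beats a given opponent with probability $s_k$. He then wins $k$ with probability $s_k^n$, and we write his expected payment as $M_k(s_k^n)$. If $C$ is the joint distribution function of an opponent's ranks, his expected utility is
\begin{equation}\label{W}
W(v,s)=\sum_{k=1}^2\bigl[a_ks_k^n-M_k(s_k^n)\bigr]+\lambda\,C(s)^n .
\end{equation}
The following definition allows a mass $\zeta$ of types to be set aside and ranked below everyone else on both objects.

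\begin{definition}
Let $\nu'$ be a measure on $T$ of mass $1-\zeta$, where $0\le\zeta<1$. A \emph{rank equilibrium} for $\nu'$ is a triple $(\pi,M_1,M_2)$ with these properties:
\begin{enumerate}
\item[(a)] $\pi$ is a measure on $T\times[\zeta,1]^2$ whose three marginals are $\nu'$, Lebesgue measure and Lebesgue measure;
\item[(b)] each $M_k$ is convex on $[\zeta^n,1]$, vanishes at $\zeta^n$, and has all its slopes (difference quotients) in $[0,\bar t\,]$;
\item[(c)] with $C(s)=\zeta+\pi\{(v,s'):s'\le s\}$, the point $s$ maximizes $W(v,\cdot)$ on $[\zeta,1]^2$ for $\pi$-almost every $(v,s)$.
\end{enumerate}
It is \emph{strict} if $\zeta=0$ and neither $M_k$ is linear on any interval $[0,q]$ with $q>0$.
\end{definition}

By (a), $C$ is $1$-Lipschitz in each coordinate and $C(s)\le\min\{s_1,s_2\}$. We first show that a strict rank equilibrium yields the theorem, and then construct one.

\subsection{From ranks to bids}

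\begin{lemma}\label{bids}
If $\nu$ satisfies (B1) and has a strict rank equilibrium, the conclusion of Theorem~\ref{main} holds.
\end{lemma}

\begin{proof}
The function $C^n$ is the distribution function of the coordinatewise maximum of $n$ independent rank vectors. Hence $W(v,\cdot)$ is supermodular. Suppose that raising $s_k$ alone increases $s_k^n$ by $\Delta>0$ and $C(s)^n$ by $\Delta'$. Then $0\le\Delta'\le\Delta$, and the utility before payments increases by $a_k(\Delta-\Delta')+h_k\Delta'$. This quantity is nondecreasing in $v$, and strictly larger at $v'$ than at $v$ if $v\ll v'$.

Let $v\le v'$, and let $s$ and $s'$ be optimal for $v$ and $v'$ respectively. Then
\[
0\ge W(v',s\vee s')-W(v',s')\ge W(v',s)-W(v',s\wedge s')\ge W(v,s)-W(v,s\wedge s')\ge0 .
\]
So $s\vee s'$ is optimal for $v'$ and $s\wedge s'$ is optimal for $v$. If $v\ll v'$, then $s\le s'$, since otherwise the third inequality would be strict. It follows that every $v\in\R_+^3$ has a greatest maximizer $s^+(v)$ and a least maximizer $s^-(v)$, that $s^+$ is monotone, and that $s^+(v)\le s^-(v')$ when $v\ll v'$. The coordinates of $s^\pm$ are semicontinuous by the maximum theorem, and hence Borel.

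For rational $q$, the set $\{v:s_k^-(v)<q<s_k^+(v)\}$ contains no pair $v\ll v'$, so it is null by (B1). Thus $s=s^+(v)$ for $\pi$-almost every $(v,s)$, and $s^+(v)$ has distribution function $C$ under $\nu$.

Put $B_k(z)=M_k(z^n)/z^n$ for $z\in(0,1]$, and $B_k(0)=M_k'(0+)$. By convexity and strictness, $B_k$ is continuous and strictly increasing, with values in $[0,\bar t\,]$. Define $\beta_k(v)=B_k(s_k^+(v))$. This strategy is monotone, and its bid distribution on each object is atomless. Against it, any bid ties with probability zero, and the bid $(B_1(s_1),B_2(s_2))$ earns exactly $W(v,s)$. A bid below $B_k(0)$ is equivalent to $B_k(0)$, and a bid above $B_k(1)$ is worse than $B_k(1)$. So $\beta(v)$ is optimal for every $v$.
\end{proof}

\subsection{Rank equilibria with convex payments}

\begin{lemma}\label{convex}
Let $\nu'$ have mass $1-\zeta\in(0,1]$ and be concentrated on a compact set $T'\subseteq T$. Let $0\le\rho\le\min_{T'}h_2$. Then $\nu'$ has a rank equilibrium in which the slopes of $M_2$ are at least $\rho$, and the slopes of $M_1$ are at least $\min_{T'}\min\{h_1,t-\rho\}$.
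\end{lemma}

\begin{proof}
\emph{Step 1: a finite market for ranks.}
Fix $K\ge3$ and put $\delta=(1-\zeta)/K$. Each type chooses a cell $(i,j)$. The column $i\in\{0,\dots,K-1\}$ is its position on object 1, and the row $j\in\{0,\dots,K\}$ is its position on object 2. An \emph{assignment} $\sigma$ is a measure on pairs of a type in $T'$ and a cell, with type marginal $\nu'$. Let $\sigma_{ij}$ be the mass of cell $(i,j)$, and put
\[
r_i=\zeta+i\delta,\qquad y_0=\zeta+\sum_i\sigma_{i0},\qquad y_j=y_0+\frac jK(1-y_0),\qquad
c_{ij}=\zeta+\sum_{i'<i,\ j'\le j}\sigma_{i'j'} .
\]
Columns have prices $P_i$ and rows have prices $Q_j$. We fix $P_0=Q_0=Q_1=0$ and let the other prices range over $[-R,R]$, where $R=4\bar t+1$. The payoffs are
\begin{align*}
\Pi_{ij}(v)&=a_1r_i^n-P_i+(a_2-\rho)y_j^n-Q_j+\lambda c_{ij}^n \qquad (j\ge1),\\
\Pi_{i0}(v)&=a_1r_i^n-P_i+(h_2-\rho)c_{i0}^n .
\end{align*}
Thus a bidder loses object 1 to his own column and wins object 2 against his own row. Row $0$ is the exception: there object 2 costs $\rho$ and is won only together with object 1. Apart from $P_i$ and $Q_j$, every payoff has absolute value at most $2\bar t$.

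The \emph{excess} of a column $i\ge1$ is its mass minus $\delta$. The excess of a row $j\ge2$ is its mass minus $(1-y_0)/K$. Map each pair of an assignment and a price vector to the set of pairs in which
\begin{itemize}
\item the new assignment maximizes the integral of the current payoffs, and
\item the new prices maximize the sum of price times current excess.
\end{itemize}
Assignments form a compact convex set in the weak topology. Both objectives are jointly continuous and are linear in the variable being chosen. The Kakutani--Fan--Glicksberg theorem \citep{glicksberg} therefore gives a fixed point, which we use from now on. Almost every type is in an optimal cell.

A column with positive excess would have price $R$. Every type would then prefer column $0$ to it, so it would be empty, a contradiction. Hence columns $1,\dots,K-1$ have total mass at most $(K-1)\delta$, and column $0$ has positive mass. A column with negative excess would have price $-R$ and would leave column $0$ empty. So every column has mass $\delta$. The same argument applies to rows, with rows $0$ and $1$ together in place of column $0$. It shows that every row $j\ge2$ has mass $(1-y_0)/K$, and row $1$ then has this mass too.

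\medskip
\emph{Step 2: convexity on object 2.}
Put $M_2(q)=\rho q$ on $[\zeta^n,y_0^n]$. If $y_0=1$, this defines $M_2$. Otherwise set $M_2(y_j^n)=\rho y_j^n+Q_j$ and interpolate linearly. Let $\eta_j$ be the slope on $[y_{j-1}^n,y_j^n]$, so that $\eta_1=\rho$.

Fix $j\ge1$. Let $(i,j)$ be the \emph{leftmost} cell of positive mass in row $j$, and let $v\in T'$ be a type for which it is optimal. Then $c_{ij}=c_{i,j-1}$. For $j\ge2$, the inequality $\Pi_{ij}\ge\Pi_{i,j-1}$ therefore gives $a_2\ge\eta_j$. For $j=1$ we have
\[
0\le\Pi_{i1}-\Pi_{i0}=(a_2-\rho)(y_1^n-c_{i0}^n),\qquad c_{i0}\le y_0<y_1,
\]
so again $a_2\ge\eta_j$. If $j<K$, then $\Pi_{ij}\ge\Pi_{i,j+1}$ and $c_{i,j+1}\ge c_{ij}$ give $\eta_{j+1}\ge a_2$. Hence
\[
\rho=\eta_1\le\eta_2\le\dots\le\eta_K\le\bar t .
\]

\emph{Step 3: convexity on object 1.}
Set $M_1(r_i^n)=P_i$ for $i\le K-1$, interpolate linearly, and continue the last piece up to $1$. Let $\xi_i$ be the slope on $[r_i^n,r_{i+1}^n]$, for $i\le K-2$.

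Fix $i$. Let $(i,j)$ be the \emph{highest} cell of positive mass in column $i$, and let $v\in T'$ be a type for which it is optimal. Put $\kappa=\lambda$ if $j\ge1$, and $\kappa=h_2-\rho$ if $j=0$. Then $\kappa\ge0$, and the payoff of $v$ in cell $(i',j)$ is $a_1r_{i'}^n+\kappa c_{i'j}^n-P_{i'}$ plus a term that does not depend on $i'$. Let
\[
d=r_i-c_{ij}\ge0,\qquad \varphi(r)=\bigl(\max\{r-d,0\}\bigr)^n .
\]
As a function of $r^n$, $\varphi$ is convex with slopes in $[0,1]$: its derivative is $0$ for $r<d$ and $(1-d/r)^{n-1}$ for $r>d$.

We have $c_{ij}^n=\varphi(r_i)$. Column $i$ has no mass above row $j$, so $c_{i+1,j}^n=\varphi(r_{i+1})$. Column $i-1$ has mass $\delta$, so $c_{i-1,j}^n\ge\varphi(r_{i-1})$. Comparing $(i,j)$ with its two neighbors in row $j$ gives
\[
\xi_{i-1}\ \le\ a_1+\kappa\,\frac{\varphi(r_i)-\varphi(r_{i-1})}{r_i^n-r_{i-1}^n}
\ \le\ a_1+\kappa\,\frac{\varphi(r_{i+1})-\varphi(r_i)}{r_{i+1}^n-r_i^n}\ \le\ \xi_i .
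\]
The first inequality holds when $i\ge1$, and the last when $i\le K-2$. So $M_1$ is convex. For $i=0$ we have $d=0$, and hence $\xi_0\ge a_1+\kappa\in\{h_1,t-\rho\}$. For $i=K-1$ we obtain $\xi_{K-2}\le a_1+\kappa\le\bar t$.

\medskip
\emph{Step 4: passage to the limit.}
With $U$ independent and uniform on $[0,1]$, give a type in cell $(i,j)$ the ranks
\[
s_1=r_i+\delta U,\qquad
s_2=\begin{cases}y_{j-1}+(y_j-y_{j-1})U,& j\ge1,\\ c_{i0}+\sigma_{i0}U,& j=0.\end{cases}
\]
The cells of row $0$ fill $[\zeta,y_0]$ in the order of their columns. The resulting measure $\pi$ satisfies (a) by Step 1, and
\[
C(r_i,y_j)=c_{ij},\qquad C(r_i,z)=\min\{z,c_{i0}\}\quad(\zeta\le z\le y_0).
\]
Define $W$ by \eqref{W}. It is Lipschitz in $s$, uniformly in $K$ and $v\in T'$. We have $\Pi_{i0}(v)=W(v,(r_i,c_{i0}))$, and $\Pi_{ij}(v)=W(v,(r_i,y_j))$ for $j\ge1$. (If $y_0=1$, the last identity holds for $j=1$, and the higher rows play no role.) The ranks given to a type lie within $\delta$, in each coordinate, of the point that represents its cell.

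We claim that $\max_sW(v,s)\le\max_{i,j}\Pi_{ij}(v)+O(\delta)$. Round $s_1$ to some $r_i$. If $s_2>y_0$, round it up to some $y_j$. If $s_2\le y_0$, the part of $W(v,(r_i,s_2))$ that depends on $s_2$ is
\[
(a_2-\rho)s_2^n+\lambda\min\{s_2,c_{i0}\}^n .
\]
This is nondecreasing up to $c_{i0}$, because $h_2\ge\rho$, and it is monotone from there to $y_0$. Its maximum is therefore at $c_{i0}$ or at $y_0$, and $y_0$ is within $\delta$ of $y_1$. This proves the claim, and so
\begin{equation}\label{regret}
\int\Bigl[\max_{s'}W(v,s')-W(v,s)\Bigr]\,d\pi(v,s)=O(1/K).
\end{equation}

Subtract constants so that $M_k(\zeta^n)=0$, and let $K\to\infty$. Along a subsequence, $\pi$ converges weakly and $C,M_1,M_2$ converge uniformly, by compactness and the Arzel\`a--Ascoli theorem. Marginals, convexity and slope bounds pass to the limit. The limit measure has atomless rank marginals, so the limit of $C$ is the function associated with it in (c). The integrand in \eqref{regret} converges uniformly to a continuous nonnegative function, whose integral under the limit measure is zero. This gives (c).
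\end{proof}

\subsection{Strictness at the lowest ranks}

\begin{lemma}\label{strict}
Under (B1) and (B2), $\nu$ has a strict rank equilibrium.
\end{lemma}

\begin{proof}
\emph{Case 1: $\ul a_k=\ul h_k$ for both $k$.}
Apply Lemma~\ref{convex} to $\nu$ with $\zeta=\rho=0$. Suppose that $M_k(q)=pq$ on $[0,q_0]$ for some $q_0>0$. By convexity, $M_k(q)\ge pq$ for all $q$. Since $C(s)\le s_k$, the gain from choosing $s_k$ rather than $0$ is at most $(h_k-p)s_k^n$. A type with $h_k<p$ therefore chooses $s_k=0$, an event of probability zero. Hence $p\le\ul h_k=\ul a_k$. As $a_k$ is atomless, $a_k>p$ almost surely. But then $W(v,s)$ is strictly increasing in $s_k$ on $[0,q_0^{1/n}]$, so $s_k\ge q_0^{1/n}$ almost surely. This contradicts (a).

\medskip
\emph{Case 2: $\ul h_1+\ul h_2>\ul t$.}
We let the types with the lowest values of $t$ compete for the pair as if it were one object. Define $\rho_k(\theta)=(\theta+\ul h_k-\ul h_l)/2$. For $\ul t\le\theta\le\ul h_1+\ul h_2$ and $v\in T$,
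\begin{equation}\label{split}
\rho_1(\theta)+\rho_2(\theta)=\theta,\qquad \rho_k(\theta)\le\ul h_k,\qquad
t(v)\le\theta\ \Longrightarrow\ a_k\le\rho_k(\theta).
\end{equation}
The implication follows from $a_k=t-h_l\le\theta-\rho_l(\theta)$. Applying it to a type with $t=\ul t$ shows that $\rho_k(\theta)\ge0$. By \eqref{split}, when the objects are priced at $\rho_1(\theta)$ and $\rho_2(\theta)$, buying both is optimal if $t(v)\ge\theta$, and buying neither is optimal if $t(v)\le\theta$.

Let $\Phi$ be the distribution function of $t$, which is continuous. Choose $t^*\in(\ul t,\ul h_1+\ul h_2)$ with $\zeta=\Phi(t^*)\in(0,1)$. The quantile function $\tau(z)=\inf\{\theta:\Phi(\theta)\ge z\}$ is strictly increasing on $(0,\zeta]$ and takes values in $[\ul t,t^*]$ there. Call a type \emph{low} if $t\le t^*$. Give it the ranks $(\Phi(t),\Phi(t))$, and set
\[
M_k(r^n)=\int_0^r\rho_k(\tau(z))\,d(z^n)\qquad(0\le r\le\zeta).
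\]
To the other types apply Lemma~\ref{convex}, with $T'=T\cap\{t\ge t^*\}$ and $\rho=\rho_2(t^*)$. Use the resulting ranks, and use the resulting payment functions, shifted by constants, to extend $M_1$ and $M_2$ continuously to $[0,1]$. Above $\zeta^n$, the slopes of $M_2$ are at least $\rho_2(t^*)$, and those of $M_1$ are at least $\min\{\ul h_1,t^*-\rho_2(t^*)\}=\rho_1(t^*)$. So each $M_k$ is convex on $[0,1]$, is strictly convex on $[0,\zeta^n]$, and has slopes in $[0,\bar t\,]$. The combined ranks are uniform on $[0,1]$. It remains to verify (c).

On $[\zeta,1]^2$, the function $C$ is the one given by Lemma~\ref{convex}. If $\min\{s_1,s_2\}\le\zeta$, then $C(s)=\min\{s_1,s_2\}$. With $e=(\zeta,\zeta)$, it follows that
\[
W(v,s)=W(v,s\wedge e)+W(v,s\vee e)-W(v,e).
\]
It thus suffices to show that almost every type's rank $s$ has $s\wedge e$ optimal on $[0,\zeta]^2$ and $s\vee e$ optimal on $[\zeta,1]^2$.

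On $[0,\zeta]^2$,
\[
W(v,s)=\int_0^\zeta\Bigl[\sum_k\bigl(a_k-\rho_k(\tau(z))\bigr)\mathbf 1\{z\le s_k\}+\lambda\,\mathbf 1\{z\le s_1,\ z\le s_2\}\Bigr]d(z^n).
\]
The integrand is the surplus from a set of objects at the prices $\rho_k(\tau(z))$. It is maximized by taking both objects when $\tau(z)\le t$, that is, when $z\le\Phi(t)$, and neither otherwise. So $s_1=s_2=\min\{\Phi(t),\zeta\}$ is optimal, as required.

On $[\zeta,1]^2$, the types that are not low optimize by Lemma~\ref{convex}. A low type has $a_k\le\rho_k(t^*)$ by \eqref{split}. With $m=\min\{s_1,s_2\}$, this gives
\[
W(v,s)-W(v,e)\le\sum_k\bigl(a_k-\rho_k(t^*)\bigr)(s_k^n-\zeta^n)+\lambda(m^n-\zeta^n)\le(t-t^*)(m^n-\zeta^n)\le0 .
\]
So $e$ is optimal for a low type on $[\zeta,1]^2$.
\end{proof}

Lemmas~\ref{bids} and~\ref{strict} together prove Theorem~\ref{main}.

\section{Proof of Theorem \ref{sharp}}

In both examples a bidder draws a \emph{group} and, independently, a vector $x$ uniform on the unit square or cube. Each $x_k$ is added to all marginal values of object $k$. Thus the supports are compact and (B1) holds. We discard null sets of type--bid pairs throughout, so every equilibrium bid considered is optimal.

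Fix a bidder, his opponent's strategy and one object. Let $q(b)$ be the probability that the bid $b$ wins this object, and let $\ul b$ be the essential infimum of the opponent's bids on it.

\begin{lemma}\label{facts}
Suppose that a type's marginal values for the object lie in $[m,m']$, and that he bids $b$ on it as part of an optimal bid vector.
\begin{enumerate}
\item[(a)] If $q(b)>0$, then $b\le m'$.
\item[(b)] If $b<m$, then $b$ is not an atom of the opponent's bids.
\item[(c)] If $q(b)>0$, every type of this bidder whose marginal values all exceed $m'$ bids at least $b$ in any optimal bid vector.
\item[(d)] If $m=m'>\ul b$, then $\ul b<b<m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Hold the other bids fixed and raise the bid from $b'$ to $b$. With $\Delta=q(b)-q(b')$, the expected value received rises by between $m\Delta$ and $m'\Delta$. The expected payment rises by $E=b'\Delta+(b-b')q(b)$. For (a), if $b>m'$, take $b'=m'$ to contradict optimality. For (b), a small raise from an atom would be profitable. For (c), optimality gives $m'\Delta\ge E>0$ for every $b'<b$, so the higher type strictly prefers $b$ to $b'$. For (d), the type can make a positive profit on the object, so $q(b)>0$ and $b<m$; now use (b).
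\end{proof}

\subsection{Asymmetric bidders}

Each bidder belongs to each of two groups with probability $1/2$. The types $(a_1,a_2,\lambda)$ are
\[
\begin{array}{lll}
\text{bidder 1:}&\text{I}=(x_1,\ x_2,\ 0),&\text{II}=(100+x_1,\ 10^4+x_2,\ 0),\\[2pt]
\text{bidder 2:}&\text{III}=(x_1,\ 10+x_2,\ 10),&\text{IV}=(10^4+x_1,\ 100+x_2,\ 0).
\end{array}
\]
The least types are $(0,0,0)$ and $(0,10,10)$. Suppose that an equilibrium exists. On object $k$, let $p_k$ be the essential supremum of group I's bids, and let $\ul b_k$ be the essential infimum of bidder 2's bids. Letters (a)--(d) refer to Lemma~\ref{facts}.

\medskip
\emph{Step 1: on each object, $\ul b_k\ge\max\{1,p_k\}$ and bidder 2 almost surely beats group I.}
We treat $k=2$ first and then $k=1$. In each case bidder 2's marginal value against group I is at least $10$. For $k=1$ this holds because he wins object 2 against that group. By (d), a type in I with $x_k>\ul b_k$ bids in $(\ul b_k,x_k)$.

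Suppose that $\ul b_k<p_k$. Bids of group I near $p_k$ then win with positive probability. So $p_k\le1$ by (a), and group II bids at least $p_k$ by (c). Take equilibrium bids of bidder 2 tending to $\ul b_k$, and raise them to just below $p_k$. In the limit they newly beat the types in I with $x_k\in(\ul b_k,p_k)$, which have probability $(p_k-\ul b_k)/2$. Every new win yields at least $10-1$, while the cost of previous wins rises by at most $p_k-\ul b_k$. The raise is profitable, a contradiction.

Thus $\ul b_k\ge p_k$. If $\ul b_k<1$, the types in I with $x_k>\ul b_k$ would bid above $p_k$, so $\ul b_k\ge1$. Group I could now win only by paying at least $1>x_k$, which (a) excludes.

\medskip
\emph{Step 2: group II almost surely beats group III on object 2.}
All bids of bidder 2 win with positive probability. By (c), on each object group IV bids at least the essential supremum of group III's bids. By (a), bidder 2 bids at most $101$ on object 2. If the claim fails, some bids of group II are no higher than any bid of group IV, and so lose object 2 with probability at least $1/4$. Raising such a bid to $102$ gains at least $10^4/4-102>0$.

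\medskip
\emph{Step 3: group III bids exactly $\ul b_1$ on object 1.}
A higher bid could be lowered while remaining above $\ul b_1$. It would still beat group I, at a lower price. Against group II, object 1 is worth only $x_1\le1\le\ul b_1$ by Step 2, so lowering the bid does no harm there.

\medskip
\emph{Step 4: contradiction.}
By Step 3 and (a), $\ul b_1\le11$. By (d), group II bids in $(\ul b_1,101)$ on object 1. Let $\gamma\ge\ul b_1$ be the essential infimum of group IV's bids on that object. A bid in $(\ul b_1,\gamma)$ can be lowered without changing its chance of winning, so group II bids at least $\gamma$. If $\gamma$ is not an atom of group IV's bids, group II bids strictly above $\gamma$, for the same reason. Whether or not $\gamma$ is an atom, some bids of group IV at or near $\gamma$ therefore lose with probability at least $1/5$. Raising such a bid to $102$ gains at least $10^4/5-102>0$. This proves part (i).

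\subsection{Three objects}

This example reproduces, with private values, the kind of nonexistence that \citet{jssz} found with interdependent values. Put $J=D=10^6$, $\Lambda=10^5$ and $\varepsilon=1/(2J+1)$. The groups $Z,L_1,\dots,L_J,H_1,\dots,H_J$ each have probability $\varepsilon$. A set $S$ is worth $\sum_{k\in S}(x_k+Dd_k)$ plus a synergy, where $d_1=0$ and
\[
\begin{array}{c|c|c}
\text{group}&(d_2,d_3)&\text{synergy}\\ \hline
Z&(0,0)&0\\
L_j&(j,\ J+1-j)&12\cdot\mathbf 1\{1\in S\}\,|S\cap\{2,3\}|\\
H_j&(J+j,\ 2J+1-j)&\Lambda\cdot\mathbf 1\{S=\{1,2,3\}\}
\end{array}
\]
These valuations are monotone and supermodular, and zero is the least type. Call the groups $H_j$ \emph{high} and the others \emph{low}.

Suppose that a symmetric equilibrium exists. Almost every bid then wins with positive probability. For $k=2,3$, distinct groups have disjoint ranges of marginal values for $k$, since $D>\Lambda+1$. By Lemma~\ref{facts}(a)--(c), the group with the larger $d_k$ wins object $k$ almost surely. The synergy obtained by also winning object 1 is therefore as follows.
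\begin{itemize}
\item For $L_j$ it is $12$ against another $L$-group, $0$ against a high group, and always between $0$ and $24$.
\item For $H_j$ it is $\Lambda$ against a low group, $0$ against another high group, and between $0$ and $\Lambda$ against $H_j$.
\end{itemize}

From now on all bids are on object 1. Let $w(b)$ be the probability that the opponent is low and the bid $b$ loses. Let $g(b)$ be the probability that the opponent is high and $b$ wins. Low types bid at most $25$, by Lemma~\ref{facts}(a). A high type can bid $26$, so his equilibrium bid satisfies
\begin{equation}\label{wbound}
w(b)\le26/\Lambda .
\end{equation}

Let $y$ be the essential infimum of the high types' bids. We claim that $y\ge2$. Otherwise $w(2)\le26/\Lambda$. By symmetry, an $L$-type loses to a different $L$-group with average probability $(J-1)\varepsilon/2>0.24$. Replacing each of their bids $b$ by $\max\{b,2\}$ would gain on average at least $12(0.24-26/\Lambda)-2>0$.

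Next, every equilibrium bid $b$ and every $b'\ge0$ satisfy
\begin{align}
g(b)&\le g(b')+24\,w(b')&&\text{if the bidder is low},\label{low}\\
g(b)&\le g(b')+\Lambda w(b')+\Lambda\varepsilon&&\text{if the bidder is high}.\label{high}
\end{align}
Both are immediate if $b'\ge b$, or if $b<2$, since then $g(b)=0$. Otherwise, lowering the bid to $b'$ increases $(x_1-b)q(b)$ by at least $(b-x_1)(q(b)-q(b'))\ge g(b)-g(b')$. The expected synergy lost is at most $24w(b')$ for a low type, and at most $\Lambda(w(b')+\varepsilon)$ for a high type.

Let $b'$ tend to $y$, from below if high bids have an atom at $y$, and from above otherwise. Then $g(b')\to0$, and $\limsup w(b')\le52/\Lambda$ by \eqref{wbound}. The factor two allows for ties at $y$. By \eqref{low}, every equilibrium bid of a low type has $g(b)\le1248/\Lambda<0.013$.

Now let $b'$ tend to the essential supremum of the low bids, from above if low bids have an atom there, and from below otherwise. Then $w(b')\to0$ and $\limsup g(b')\le0.026$. By \eqref{high}, every equilibrium bid of a high type has $g(b)\le0.026+\Lambda\varepsilon<0.08$. By symmetry, however, the average of $g(b)$ over high types is $J\varepsilon/2>0.24$. This contradiction proves part (ii).

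\section{Conclusion}

Under (B1) and (B2), two simultaneous first-price auctions for complements have a monotone pure-strategy equilibrium with continuous bids and any number of symmetric bidders. Neither a bid grid nor a special tie-breaking rule is needed. The examples show that the theorem, as stated, extends neither to asymmetric bidders nor to three objects.

The convexity of $M_k$ also has an empirical consequence. A bidder with value $M_k'(z^n+)$ for a single object maximizes his utility against the equilibrium bids on object $k$ at rank $z$. The bid distribution on each object is therefore also an equilibrium bid distribution of a symmetric single-object auction with independent private values. In the equilibrium constructed here, bids on one object alone cannot reveal the complementarity.

We do not know whether (B2) can be dropped from Theorem~\ref{main}. The examples have disconnected supports, and they do not decide whether asymmetric bidders have an equilibrium under the two-signal specification of \citet{shin} with independent signals.

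\end{document}
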